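# Rigorous p-values for communities in arbitrary networks, using the Bethe free energy of two-group modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Moore proposed to call community structure significant when belief propagation (BP), applied to the modularity at an inverse temperature $\beta^*$ set by the degrees, finds a state of lower free energy than the uninformative one. Their argument uses the Bethe approximation, which is uncontrolled on graphs with cycles. We prove that for partitions into two groups this approximation errs in only one direction, on every graph, up to an explicit correction. For sparse graphs whose non-backtracking walks grow at rate at most $c$, the correction is $o(n)$ whenever $\beta\le\beta^*(2,c)$. No randomness or absence of short cycles is assumed, and the range of $\beta$ cannot be enlarged. As a consequence, any two-group marginals give a finite-sample $p$-value against the configuration model. On sparse block models the best Bethe value is asymptotically exact in the same range of $\beta$. For degree-corrected block models with any number of planted groups of equal mean degree, we prove that, within this range, the two-group retrieval transition occurs exactly where predicted. At $\beta^*(2,c)$ the $p$-value is then exponentially small throughout the assortative regime above the Kesten–Stigum threshold. Finally, we show that with sufficiently many groups the free energy criterion gives false positives on Erdős–Rényi graphs.

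*Significance:* Message-passing algorithms are derived for trees, analyzed on random graphs, and used on networks that are neither. We give a guarantee that holds on the network at hand. The free energy that BP reports for two-group modularity, after a computable correction, certifies an actual ensemble of partitions with the reported marginals. It therefore gives a valid test of significance, however the marginals were found.

---

A clustering algorithm returns a partition whether or not the network has communities. The usual score for a partition $\sigma\in\{1,\dots,q\}^n$ of a graph with $n$ nodes, $m$ edges and degrees $d_i$ is its modularity $Q$ [1], defined by

$$mQ(\sigma)=\sum_{ij\in E}\delta_{\sigma_i\sigma_j}-\frac1{4m}\sum_{a=1}^q\theta_a^2,\qquad \theta_a=\sum_i d_i\,\delta_{\sigma_i a}. \tag{1}$$

A large score is weak evidence, since sparse random graphs also have partitions of high modularity [2].

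Zhang and Moore [3] proposed to study the Gibbs distribution $e^{\beta mQ(\sigma)}/Z$ instead. Its BP equations always have a *factorized* solution, in which every marginal is uniform. They declared the structure significant when BP finds a different solution of lower free energy, called a *retrieval state*. They recommended the inverse temperature

$$\beta^*(q,c)=\log\Big(1+\frac q{\sqrt c-1}\Big), \tag{2}$$

where $c$ is the mean excess degree. From a linear stability analysis they predicted that this choice works down to the Kesten–Stigum threshold of the stochastic block model [4].

The proposal is attractive because it needs no model of the communities. But BP computes the Bethe approximation to $\log Z$, and there is no evident reason to trust that approximation on a network with short cycles and unknown global structure. It is also optimized over $n$ marginals, so it might overfit just as the modularity does.

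We show that for two groups and $\beta\le\beta^*(2,c)$ it does not overfit. The main tool is a maximum principle. It compares the Bethe free energy with the true one at every choice of marginals, on every finite graph, and it turns the output of BP into a $p$-value. We then show that the comparison is tight on block models, locate their retrieval transition, and identify two situations in which the Bethe picture fails.

## I. Results

Throughout, $\beta>0$, $\lambda=\tanh(\beta/2)$, $c>1$, and $\beta^*$ means the two-group value $\beta^*(2,c)$. Thus $\beta\le\beta^*$ is the condition $\lambda^2c\le1$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

### A. Results on arbitrary networks

Let $\psi=(\psi^i)$ assign a probability vector on $\{1,\dots,q\}$ to each node. Write $S$ for entropy and $I$ for mutual information. The Bethe approximation is

$$\Phi(\psi)=\sum_iS(\psi^i)+\sum_{ij\in E}\varphi(\psi^i,\psi^j)-\frac\beta{4m}\sum_a\theta_a^2,\qquad\theta_a=\sum_id_i\psi^i_a. \tag{3}$$

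Here $\varphi(p,p')$ is the maximum of $\beta\sum_a\nu(a,a)-I(\nu)$ over couplings $\nu$ of $p$ and $p'$.

The stationary points of $\Phi$ are the BP fixed points of [3], and its maximum is attained at one of them (see Methods). At such a point $\Phi=-n\beta f_{\rm Bethe}$, so larger $\Phi$ means lower free energy. The factorized solution has the value

$$\Phi_0=n\log q+m\log\frac{e^\beta+q-1}q-\frac{\beta m}q .$$

Let $N_r(i)$ be the number of non-backtracking walks of length $r$ starting at $i$. Given integers $R_i\ge1$, define

$$\epsilon_i=\frac1{1-\lambda^2}\Big(\sum_{r=1}^{R_i}\frac1{\lambda^{2r}N_r(i)}\Big)^{-1}+\frac\beta m\Big(\sum_{r=1}^{R_i}\lambda^{r-1}N_r(i)\Big)^2. \tag{4}$$

The first term is $0$ if one of these $N_r(i)$ vanishes.

**Theorem 1.** *Let $G$ be a finite graph with $m\ge1$. Assume one of the following:*

*(a) $q=2$. Then $G$ is arbitrary, and may have loops and multiple edges.*

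*(b) $q$ is arbitrary, and for each $i$ the non-backtracking walks from $i$ of length at most $R_i$ have distinct endpoints.*

*Then for every $\psi$ there is a distribution $\nu$ on partitions, with marginals exactly $\psi$, such that*

$$\log Z\ \ge\ S(\nu)+\beta m\,\mathbb E_\nu Q\ \ge\ \Phi(\psi)-\sum_i\epsilon_iS(\psi^i). \tag{5}$$

From now on $R_i$ is the permitted value in $\{1,\dots,n\}$ that minimizes $\epsilon_i$. It can be found in polynomial time.

Say that a sequence of graphs has *branching at most $c$* if there is a constant $C$ such that $m\ge n/C$ and

$$\limsup_{n\to\infty}\frac1n\sum_iN_r(i)\le Cc^r\qquad\text{for each fixed }r .$$

For example, this holds for any graphs with all degrees between $1$ and $c+1$.

**Corollary 2.** *Suppose the branching is at most $c$ and $\beta\le\beta^*$. If $q\ge3$, suppose also that the graphs are simple and locally tree-like. Then $\sum_i\epsilon_i=o(n)$, and hence $\log Z\ge\max\Phi-o(n)$.*

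Locally tree-like means that, for each fixed $R$, all but $o(n)$ nodes have a tree as their $R$-neighborhood.

Now let $q=2$, and define

$$p(G,\psi)=(2m+1)\exp\Big(\Phi_0-\Phi(\psi)+\sum_i\epsilon_iS(\psi^i)\Big). \tag{6}$$

Let $A$ be the adjacency matrix, $\mathbf d$ the vector of degrees and $D=\operatorname{diag}(\mathbf d)$. The Bethe Hessian [5, 6] for the modularity is

$$H=\mathrm{Id}+\frac{\lambda^2D-\lambda A}{1-\lambda^2}+\frac\beta{4m}\mathbf d\mathbf d^{\mathsf T}. \tag{7}$$

**Theorem 3.** *Let $q=2$.*

*(a) Fix any degree sequence with $m\ge1$, and any $\beta>0$ depending only on it. If $G$ is drawn from the configuration model with these degrees, then for every $\alpha>0$,*

$$\Pr\Big[\inf_\psi p(G,\psi)\le\alpha\Big]\le\alpha .$$

*(b) Suppose a sequence of graphs has branching at most $c$, and $\beta\le\beta^*$. Suppose there are vectors $\phi\in[-1,1]^n$ with $\phi^{\mathsf T}H\phi\le-\delta n$ for a constant $\delta>0$. Then for some $\kappa>0$, a randomized polynomial-time algorithm finds w.h.p. marginals with $\Phi(\psi)\ge\Phi_0+2\kappa n$ and $p(G,\psi)\le e^{-\kappa n}$.*

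Part (a) holds at every finite $n$. The infimum is inside the probability, so one may restart BP many times, stop it before it converges, or use another optimizer, with no correction for multiple testing.

### B. Results on block models

In a *block model* the nodes have finitely many types $\tau$, with limiting frequencies $\pi_\tau>0$. Nodes of types $\tau,\tau'$ are joined independently with probability $c_{\tau\tau'}/n$. Here $c$ denotes the largest eigenvalue of the mean matrix $P=(c_{\tau\tau'}\pi_{\tau'})$. The number $q$ of labels need not equal the number of types.

**Theorem 4.** *In any block model, for every $q$ and $\beta$, w.h.p. $\log Z\le\max\Phi+o(n)$. If $\beta\le\beta^*(2,c)$, then for every $q$ the quantities $\frac1n\log Z$ and $\frac1n\max\Phi$ converge in probability to the same constant.*

So in this range the best BP fixed point gives the true free energy, in the retrieval phase as well as the paramagnetic one. The Gibbs distribution need not be a Bayesian posterior.

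To locate the transition we use *degree-corrected* block models. Each node has one of at least two groups $g$, with frequencies $\pi_g$, and a weight $w>0$. The weights take finitely many values and have the same limiting distribution in each group, with $\mathbb Ew=1$. The edge probabilities are $ww'c_{gg'}/n$, and we assume that $\sum_{g'}c_{gg'}\pi_{g'}=d$ for every $g$. Then $c=d\,\mathbb Ew^2$ is the mean excess degree.

Let $\mu$ be $\mathbb Ew^2$ times the largest eigenvalue of $(c_{gg'}\pi_{g'})$ on vectors with $\pi$-mean zero. The assortative Kesten–Stigum condition is $\mu>\sqrt c$.

For $q=2$, identify a partition with a vector $x\in\{\pm1\}^n$, and marginals with the vector $x_i=\psi^i_1-\psi^i_2$. Let $x_g$ be the $w$-weighted mean of $x$ over group $g$, and let $\bar x=\sum_g\pi_gx_g$. Define the overlap $\operatorname{ov}\ge0$ by

$$\operatorname{ov}^2=\frac dc\sum_g\pi_g(x_g-\bar x)^2 .$$

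For two equal groups and constant weights, this is the absolute correlation with the planted labels.

**Theorem 5.** *Consider a degree-corrected block model as above, with $q=2$ and $\beta\le\beta^*$. W.h.p., simultaneously for all $\psi$,*

$$\frac{\Phi(\psi)-\Phi_0}n\le\frac{\lambda\mu-1}2\operatorname{ov}(\psi)^2-\frac1{12}\operatorname{ov}(\psi)^4+o(1). \tag{8}$$

*(a) If $\lambda\mu\le1$, then w.h.p. $\log Z$ and $\max\Phi$ both equal $\Phi_0+o(n)$, and a Gibbs sample has overlap $o(1)$.*

*(b) If $\lambda\mu>1$, there is $\kappa>0$ such that w.h.p. both exceed $\Phi_0+\kappa n$, a Gibbs sample and every maximizer of $\Phi$ have overlap at least $\kappa$, and marginals with $p\le e^{-\kappa n}$ can be found in randomized polynomial time.*

For $\mu>1$, the boundary $\lambda\mu=1$ is $\beta_{\rm R}=\log\frac{\mu+1}{\mu-1}$, as predicted in [3]. At $\beta=\beta^*$, case (b) occurs exactly when $\mu>\sqrt c$. This remains true if $\beta^*$ is computed from the observed mean excess degree, so the test has no free parameter. By (8), *every* state whose value exceeds $\Phi_0$ by a constant times $n$ is correlated with the planted groups.

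### C. Lower temperatures and larger numbers of groups

**Theorem 6.** *Let $G$ be an Erdős–Rényi graph with mean degree $c>1$.*

*(a) If $q=2$ and $\beta>\beta^*$, then w.h.p. $\log Z\le\Phi_0-\kappa n$ for some $\kappa>0$.*

*(b) If $\beta=\beta^*(q,c)$ and*

$$\frac{\beta^*(q,c)}q<\frac1{1+\sqrt c}-\frac1{1+c}, \tag{9}$$

*then w.h.p. some BP fixed point has $\Phi\ge\Phi_0+\kappa n$ for some $\kappa>0$.*

Part (a) shows that the range of $\beta$ in Corollary 2 is optimal for two groups.

Condition (9) holds for each $c>1$ when $q$ is large. It also holds for each $q\ge7$ when $c$ is large, since its two sides are $c^{-1/2}+(1-q/2)c^{-1}$ and $c^{-1/2}-2c^{-1}$, up to $O(c^{-3/2})$. In these cases a free energy below the factorized one is not evidence of communities. The instability is toward unequal group sizes. A similar instability is known in the Potts glass [7], and additional phases of modularity BP were found numerically in [8].

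### D. Comparison with other results

Ruozzi [9] proved that the Bethe approximation is a lower bound for binary ferromagnets on every graph. The second term of (1) is antiferromagnetic, so his theorem does not apply. By Theorem 6(a), its conclusion is false for the modularity beyond $\beta^*$.

Gheissari, Perkins and Yap [10] found the free energy of the fixed-magnetization Ising model on random regular graphs up to the reconstruction threshold. Montanari and Ren [11] found the zero-magnetization free energy on deterministic, locally tree-like regular graphs under a spectral condition. At large degree that condition reaches about $\beta^*/4$. Theorem 1 is one-sided, but it reaches $\beta^*$ itself, allows irregular degrees and short cycles, and applies to all marginals.

For two-community block models, Liu et al. [12] showed that Glauber dynamics for a closely related Ising model achieves positive overlap when the signal exceeds the Kesten–Stigum threshold by a large constant factor. Rajaraman and Wu [13] located the analogous transition in the dense spiked Wigner model, under a mixing hypothesis. Theorem 5 locates the equilibrium transition exactly in the sparse case.

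Detection above the Kesten–Stigum threshold is already known by other methods [14–17]. Those guarantees are asymptotic and concern particular random graph ensembles. The level of our test holds for every finite degree sequence.

## II. Discussion

The value $\beta^*$ was introduced as the point where BP becomes unstable to noise on a random graph. For two groups it also has a deterministic meaning. It is the largest inverse temperature at which the Bethe approximation is an asymptotic lower bound on $\log Z$ for all networks with the given branching. A significance test needs only this one-sided bound.

The results have limits. At $\beta^*$ the first term of (4) decays only like $1/R_i$, so on small networks the $p$-value may be valid but uninformative. We do not prove that the BP iteration converges, and we do not exclude non-factorized fixed points with $\Phi\le\Phi_0+o(n)$. We also do not treat negative $\beta$, or locate the spin glass transition inside the detectable regime.

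Two questions seem especially natural. Does the upper bound of Theorem 4 hold on every locally tree-like graph for $\beta\le\beta^*$? And can the test be applied recursively, when the subgraphs being tested were themselves chosen from the data?

## III. Methods

### A. The Bethe free energy and belief propagation

Fix $\psi$, and at each node discard the labels of probability zero. By Lagrange multipliers, the optimal coupling on an edge $xy$ has the form

$$\nu_{xy}(a,b)\propto\psi^{x\to y}_a\,\psi^{y\to x}_b\,e^{\beta\delta_{ab}}$$

for some probability vectors $\psi^{x\to y}$ and $\psi^{y\to x}$. Up to a constant independent of $a$,

$$\partial\varphi/\partial\psi^x_a=\log\big(1+(e^\beta-1)\psi_a^{y\to x}\big)\in[0,\beta].$$

Thus $\varphi$, which is continuous, is Lipschitz. Entropy has infinite slope at the boundary of the simplex, so every maximizer of $\Phi$ is interior. The stationarity conditions are the BP equations of [3]:

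$$\psi^{i\to k}_a\propto e^{-\beta d_i\theta_a/2m}\prod_{j\in\partial i\setminus k}\big(1+(e^\beta-1)\psi_a^{j\to i}\big).$$

Let $L_x$ be the space of functions of $\sigma_x$ with mean zero under $\psi^x$, with the norm of $L^2(\psi^x)$. Conditional expectation under $\nu_{xy}$ defines an operator $K:L_x\to L_y$. We claim that, whatever the marginals are,

$$\|K\|\le\lambda. \tag{10}$$

Indeed, changing the label at one end of the edge changes the odds of any event at the other end by a factor of at most $e^{2\beta}$. So it changes the probability of that event by at most $(e^\beta-1)/(e^\beta+1)=\lambda$. Hence $K$ and $K^*$ each shrink the oscillation of a function by a factor $\lambda$. Applying this to an eigenfunction of $K^*K$ gives (10).

**Lemma 7.** *Let $v_x\in L_x$ for each node, and let $\psi(s)$ have marginals $\psi^x(1+sv_x)$. For some real $\ell$, as $s\to0$,*

$$\Phi(\psi(s))\ge\Phi(\psi)+s\ell-\frac{s^2}2\big(\mathcal H(v)+\mathcal P(v)\big)-O(|s|^3).$$

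*Here, for any orientation of the edges and with $e_{xy}=v_y-Kv_x$,*

$$\mathcal H(v)=\sum_x(1-d_x)\|v_x\|^2+\sum_{x\to y}\Big(\|v_x\|^2+\big\langle e_{xy},(1-KK^*)^{-1}e_{xy}\big\rangle\Big), \tag{11}$$

$$\mathcal P(v)=\frac\beta{2m}\sum_a\Big(\sum_xd_x\psi^x_av_x(a)\Big)^2\le\frac\beta{4m}\Big(\sum_xd_x\|v_x\|\Big)^2. \tag{12}$$

*Proof.* On the edge $x\to y$, let $u=(1-KK^*)^{-1}e_{xy}$ and

$$h(a,b)=v_x(a)+u(b)-(K^*u)(a).$$

Under $\nu_{xy}$ we have $\mathbb E[h\mid\sigma_x]=v_x$, $\mathbb E[h\mid\sigma_y]=v_y$ and $\mathbb Eh^2=\|v_x\|^2+\langle e_{xy},u\rangle$. So for small $s$, $\nu_{xy}(1+sh)$ is a coupling of the perturbed marginals.

Use these couplings in (3), and write each mutual information as a difference of entropies. The second-order term of $S(p(1+sv))$ is $-\frac{s^2}2\mathbb E_pv^2$, which gives (11). The last term of (3) gives $\mathcal P$.

Finally, the vector $(\psi^x_av_x(a))_a$ has sum zero and $\ell^1$ norm at most $\|v_x\|$. Its Euclidean norm is therefore at most $\|v_x\|/\sqrt2$, which gives the inequality in (12). ∎

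### B. The maximum principle

*Proof of Theorem 1.* Let $\Gamma(\psi)$ be the maximum of $S(\nu)+\beta m\,\mathbb E_\nu Q$ over distributions $\nu$ with marginals $\psi$. It is concave and upper semicontinuous on a polytope, hence continuous. The Gibbs variational principle gives $\Gamma\le\log Z$.

For $\eta>0$ define

$$F(\psi)=\Phi(\psi)-\Gamma(\psi)-\sum_x(\epsilon_x+\eta)S(\psi^x).$$

If all the marginals are point masses, then $F=0$. We show that $F$ has no other maximizers. It follows that $F\le0$ everywhere, and letting $\eta\to0$ gives (5).

Suppose that $\psi$ maximizes $F$ and that some $\psi^i$ is not a point mass. We work on the face where each label is restricted to the support of its marginal.

*Step 1: curvature of $\Gamma$.* On this face the optimal distribution has the form $\nu\propto\exp\big(\beta mQ+\sum_xy_x(\sigma_x)\big)$. Any $\nu'$ with marginals $\psi'$ in the face satisfies

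$$S(\nu')+\beta m\,\mathbb E_{\nu'}Q=\Gamma(\psi)-\langle y,\psi'-\psi\rangle-\mathrm{KL}(\nu'\|\nu).$$

Relative entropy can only decrease when we pass to the marginal at $i$. Therefore, for some real $\ell'$,

$$\Gamma(\psi(s))\le\Gamma(\psi)+s\ell'-\frac{s^2}2\|v_i\|^2+O(|s|^3).$$

Combine this with Lemma 7 and the concavity of entropy:

$$\frac{F(\psi(s))+F(\psi(-s))}2-F(\psi)\ge\frac{s^2}2\Big((1+\epsilon_i+\eta)\|v_i\|^2-\mathcal H(v)-\mathcal P(v)\Big)-O(|s|^3).$$

We therefore have a contradiction as soon as we find $v$ with

$$\|v_i\|\ge1\qquad\text{and}\qquad\mathcal H(v)+\mathcal P(v)\le1+\epsilon_i. \tag{13}$$

*Step 2: case (b).* Write $R=R_i$. The walks from $i$ of length at most $R$ form a tree. It contains every edge incident to a node of depth less than $R$. Orient it away from $i$.

Choose a unit vector $f_i\in L_i$, and set $f_y=Kf_x$ along each edge $x\to y$ of the tree. By (10), $\|f_x\|\le\lambda^r$ at depth $r$. Given numbers $1=\omega_0\ge\omega_1\ge\dots\ge\omega_R=0$, put $v_x=\omega_rf_x$ at depth $r$, and $v_x=0$ elsewhere.

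The root has $d_i$ children, and every other node $x$ of depth less than $R$ has $d_x-1$. So the terms $\|v_x\|^2$ in (11) cancel, except for $\|v_i\|^2=1$. Also $e_{xy}=(\omega_r-\omega_{r-1})f_y$ when $y$ has depth $r$. Hence

$$\mathcal H(v)\le1+\frac1{1-\lambda^2}\sum_{r=1}^R(\omega_{r-1}-\omega_r)^2\lambda^{2r}N_r(i).$$

As in the Nash-Williams bound for electrical networks, take $\omega_{r-1}-\omega_r$ proportional to $1/(\lambda^{2r}N_r(i))$. If some $N_r(i)=0$, put the whole decrease at that $r$. Then $\mathcal H(v)-1$ is at most the first term of (4).

The degrees at depth $r\ge1$ sum to $N_r(i)+N_{r+1}(i)$, and $d_i=N_1(i)$. So

$$\sum_xd_x\|v_x\|\le2\sum_{r=1}^R\lambda^{r-1}N_r(i).$$

By (12), $\mathcal P(v)$ is at most the second term of (4). This proves (13).

*Step 3: case (a).* Write $v_x$ as $z_x$ times the standardized indicator of $\sigma_x=1$. Then $K$ is multiplication by the correlation coefficient $\rho_{xy}$, which lies in $[0,\lambda]$ because $\beta>0$. If $\psi^x$ is a point mass, set $z_x=0$ and $\rho_{xy}=0$. Equation (11) becomes

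$$\mathcal H=\sum_x(1-d_x)z_x^2+\sum_{xy\in E}\frac{z_x^2+z_y^2-2\rho_{xy}z_xz_y}{1-\rho_{xy}^2}. \tag{14}$$

Lift the marginals and couplings to the universal cover of the component of $i$. Rooted at a lift of $i$, this is a tree with $N_r(i)$ nodes at depth $r$. Step 2 gives a finitely supported vector $\tilde z$ on it. Define

$$z_x=\Big(\sum_{\tilde x\text{ above }x}\tilde z_{\tilde x}^2\Big)^{1/2}.$$

The squared terms in (14) have the same total for $z$ as for $\tilde z$. The lifts of an oriented edge $x\to y$ form a bijection between the nodes above $x$ and those above $y$. By Cauchy–Schwarz, the sum of $\tilde z_{\tilde x}\tilde z_{\tilde y}$ over these lifts is at most $z_xz_y$. Since $\rho_{xy}\ge0$, we get $\mathcal H(z)\le\mathcal H(\tilde z)$.

Moreover $z_i\ge1$, and $\sum_xd_xz_x\le\sum_{\tilde x}d_{\tilde x}|\tilde z_{\tilde x}|$. So (13) holds in this case too. ∎

*Proof of Corollary 2.* Fix $R$ and $B$. Call $i$ *light* if $\sum_{r=1}^RN_r(i)\le B$ and, when $q\ge3$, its $R$-neighborhood is a tree.

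Use radius $R$ at the light nodes. For positive numbers $a_1,\dots,a_R$ we have $(\sum_r1/a_r)^{-1}\le R^{-2}\sum_ra_r$. Since $\lambda^2c\le1$, the first terms of (4) total at most $Cn/((1-\lambda^2)R)+o(n)$. The second terms total $O(B^2)$.

Use radius $1$ at the other nodes, where (4) is then $O(d_i)$. There are $O_R(n/B)+o(n)$ of them. Also $\sum_id_i^2=\sum_i(N_1(i)+N_2(i))=O(n)$. By Cauchy–Schwarz these nodes contribute $O_R(n/\sqrt B)+o(n)$.

Let $n\to\infty$, then $B\to\infty$, and then $R\to\infty$. ∎

The same proof applies if $\beta$ depends on $n$ and converges to a value in $(0,\beta^*]$.

### C. Statistical significance

*Proof of Theorem 3(a).* Fix $\sigma$. Let $a$ be the fraction of half-edges with label $1$, and let $u=a^2+(1-a)^2\ge\frac12$. The second term of (1) equals $-mu$ for every pairing.

A uniform pairing is obtained by ordering the half-edges at random and joining consecutive ones. The resulting labels are $2m$ independent Bernoulli($a$) variables conditioned to have sum $2ma$. This is the most likely sum, so it has probability at least $1/(2m+1)$. Thus

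$$\mathbb E\,e^{\beta mQ(\sigma)}\le(2m+1)\Big[\big(1+(e^\beta-1)u\big)e^{-\beta u}\Big]^m .$$

For $u\ge\frac12$, the logarithmic derivative of the bracket is at most $2\lambda-\beta\le0$. Setting $u=\frac12$ gives

$$\mathbb E\,e^{\beta mQ(\sigma)-\Phi_0}\le(2m+1)2^{-n}. \tag{15}$$

Summing over $\sigma$ gives $\mathbb EZ\le(2m+1)e^{\Phi_0}$. By Theorem 1, $1/p(G,\psi)\le Ze^{-\Phi_0}/(2m+1)$ for all $\psi$ at once. Markov's inequality finishes the proof. ∎

### D. The factorized solution and its instability

At the factorized solution, $K$ is multiplication by $\lambda_q=(e^\beta-1)/(e^\beta+q-1)$. Take $v_x=\phi_xf$ in Lemma 7, where $f$ is a fixed centered function of norm $1$ and $\phi\in[-1,1]^n$. The linear term vanishes, and the remainder is uniform over nodes and edges. So for small $s$,

$$\Phi(\psi(s))\ge\Phi_0-\frac{s^2}2\phi^{\mathsf T}H_q\phi-O\big(|s|^3(n+m)\big), \tag{16}$$

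where

$$H_q=H^0+\frac\beta{2mq}\mathbf d\mathbf d^{\mathsf T},\qquad H^0=\mathrm{Id}+\frac{\lambda_q^2D-\lambda_qA}{1-\lambda_q^2}.$$

For $q=2$ this is the matrix (7).

*Proof of Theorem 3(b).* We use Gaussian rounding, as in [18]. Semidefinite programming finds $X\succeq0$ with $X_{ii}\le1$ and $\operatorname{tr}(HX)\le-\delta n/2$. Draw a Gaussian vector with covariance $X$, and let $\zeta$ be this vector with its entries clipped to $[-L,L]$.

Since $\sum_{ij}|H_{ij}|=O(n)$, a large constant $L$ gives $\mathbb E\,\zeta^{\mathsf T}H\zeta\le-\delta n/4$. Since $|\zeta^{\mathsf T}H\zeta|=O(L^2n)$, we have $\zeta^{\mathsf T}H\zeta\le-\delta n/8$ with probability bounded away from zero. On that event, apply (16) to $\zeta/L$ with a small constant $s$. It gives $\Phi\ge\Phi_0+2\kappa n$, and Corollary 2 then gives $p\le e^{-\kappa n}$.

The algorithm tries $n$ samples and all integers $L,1/s\le n$, and keeps the largest $\Phi$. ∎

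It remains to construct $\phi$ in block models. Negative eigenvalues of the Bethe Hessian above the Kesten–Stigum threshold were established in [19, 20]. We need bounded entries and unequal degrees, so we give a direct construction. Like that of [20], it uses martingale differences of the planted labels.

We use the standard fact that block models converge locally to multitype Poisson branching processes [21]. In particular, averages of functions of a fixed-radius neighborhood converge in probability, provided they grow at most polynomially with its size. Thus $\frac1n\sum_iN_r(i)\to\langle\mathbf1,P^r\mathbf1\rangle_\pi\le c^r$, and Corollary 2 holds in probability.

For the rest of this subsection write $\lambda$ for $\lambda_q$, and assume $\lambda^2c\le1$. Let $\langle\cdot\rangle$ denote the limit of $\frac1n$ times a sum over directed edges. Under this measure the types at the two ends have weight $\pi_\tau\pi_{\tau'}c_{\tau\tau'}$. Given the types, the two sides of the edge are independent branching processes.

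Let $f$ be a function of the type with $Pf=\mu f$ and $\sum_\tau\pi_\tau f(\tau)^2=1$. On a rooted tree, let $Y_r$ be the sum of $f$ over depth $r$. Put $X_0=Y_0$ and $X_r=Y_r-\mu Y_{r-1}$. For $r\ge1$ these are martingale differences, and

$$\mathbb E[X_r^2\mid\text{root type}]=P^r(f^2)=O(c^r).$$

Choose real $a_0,a_1$ and an integer $R$, and set

$$a_{r+1}=a_1\lambda^r(1-r/R)_+\quad(r\ge0),\qquad\xi=\sum_{r\ge0}a_rX_r,\qquad\xi'=\sum_{r\ge0}a_{r+1}X_r .$$

Given the root type, $\xi$ and $\xi'$ have means $a_0f$ and $a_1f$. If $T_j$ are the subtrees of the children of the root $o$, then

$$\xi(T)=(a_0-\mu a_1)f(o)+\sum_j\xi'(T_j).$$

The variance formula for a compound Poisson sum gives $\mathbb E\xi^2=a_0^2+\langle\xi'^2\rangle$.

Let $\phi_i$ be $\xi$ evaluated on the neighborhood of $i$, or $0$ if that neighborhood is not a tree. For an edge with sides $T_i$ and $T_j$, the recursion gives $\phi_i=\xi(T_i)+\xi'(T_j)$. Therefore

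$$\langle\phi_i^2\rangle=\langle\xi^2+\xi'^2\rangle+2\mu a_0a_1,\qquad\langle\phi_i\phi_j\rangle=2\langle\xi\xi'\rangle+\mu(a_0^2+a_1^2),$$

where $\xi$ and $\xi'$ on the right are evaluated on the same side. Substitution gives

$$\frac{\phi^{\mathsf T}H^0\phi}n\to a_0^2+\frac{\langle(\xi'-\lambda\xi)^2\rangle-\lambda\mu\,(a_0^2+a_1^2-2\lambda a_0a_1)}{1-\lambda^2},\qquad\frac{\mathbf d^{\mathsf T}\phi}n\to(a_0+a_1)\langle f\rangle. \tag{17}$$

For $1\le r\le R$ we have $a_{r+1}-\lambda a_r=-a_1\lambda^r/R$, and for $r>R$ this difference is zero. By orthogonality and $\lambda^2c\le1$,

$$\langle(\xi'-\lambda\xi)^2\rangle=(a_1-\lambda a_0)^2\langle f^2\rangle+O(1/R). \tag{18}$$

All moments are finite. So clipping $\phi$ at a large constant changes the limits in (17) arbitrarily little, and we can then rescale it into $[-1,1]^n$.

*Proof of Theorem 5.* Appendix B proves (8), and also the bound (B1) on the Gibbs weight of partitions with a given overlap. Corollary 2 gives $\log Z\ge\max\Phi-o(n)\ge\Phi_0-o(n)$. Together with (B1), this proves (a).

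For (b), take $f$ proportional to $w$ times the centered eigenvector that defines $\mu$. Then $\langle f\rangle=0$. With $a_0=1$ and $a_1=\lambda$, equations (17) and (18) give

$$\frac1n\phi^{\mathsf T}H\phi\to1-\lambda\mu+O(1/R),$$

which is negative for large $R$. Theorem 3(b) and Corollary 2 give the claims about $\max\Phi$, $\log Z$ and $p$. The claims about overlap then follow from (8) and (B1).

The observed mean excess degree converges to $c$, and all these estimates are continuous in $\beta$. This justifies the remark after the theorem. ∎

*Proof of Theorem 6(b).* At $\beta^*(q,c)$ we have $\lambda_q=1/\sqrt c$. There is one type, so take $f=1$ and $\mu=c$. Equations (17) and (18) give

$$\frac1n\phi^{\mathsf T}H_q\phi\to a_0^2+ca_1^2+c\Big(\frac\beta q-\frac1{1+\sqrt c}\Big)(a_0+a_1)^2+O(1/R).$$

Take $a_0=c/(1+c)$ and $a_1=1/(1+c)$. By (9), the limit is negative for large $R$. Now apply (16), and recall that $\max\Phi$ is attained at a BP fixed point. ∎

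## Appendix A: The upper bound on block models

We prove Theorem 4 by a first moment computation conditioned on local neighborhoods. The conditioning follows Bordenave and Caputo [22]. The argument is a sparse counterpart of Belius's upper bound for mean-field spin glasses [23].

We use two facts from [24]. First, for realizable degrees bounded by $\Delta$, the configuration model, bipartite or not, is simple with probability at least a positive constant depending on $\Delta$. Second, the ordinary configuration model is simple with probability bounded below whenever $m\to\infty$ and $\sum_id_i^2=O(m)$.

*Colors.* Fix $\delta>0$. Choose $\Delta$ so that w.h.p. the set $E_0$ of edges touching nodes of degree greater than $\Delta$ has size at most $\delta n$. Let $G'$ be $G$ without these edges.

The level-$0$ color of $i$ is its type together with $\min(d_i,\Delta+1)$. Its level-$(r+1)$ color is its level-$r$ color together with the multiset of level-$r$ colors of its neighbors in $G'$. At each level the number of colors is bounded independently of $n$.

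Let $\mathcal F_r$ record $E_0$ and all level-$(r+1)$ colors. This specifies how many $G'$-neighbors each node has in each level-$r$ class. Any simple graph with these numbers, joined with $E_0$, has the same degrees as $G$. By induction on the level it also has the same colors, so it gives the same $\mathcal F_r$. All these graphs have the same numbers of edges between types, so they are equally likely.

Thus, given $\mathcal F_r$, the graph $G'$ consists of independent configuration models, one for each unordered pair of level-$r$ classes, conditioned to be simple. Removing that conditioning costs a bounded factor.

*Choosing a level.* For a partition $\sigma$, let $\psi_r^i$ be the empirical distribution of its labels on the level-$r$ class of $i$. The vectors $\psi_r$ are orthogonal projections of the indicator vector of $\sigma$ onto increasing subspaces. Hence

$$\sum_{r<R}\sum_i|\psi^i_{r+1}-\psi^i_r|^2\le n .$$

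Let $\mathcal A_r$ be the set of $\sigma$ for which the $r$th term is at most $n/R$. The sets $\mathcal A_0,\dots,\mathcal A_{R-1}$ cover all partitions, and $\mathcal A_r$ is determined by $\mathcal F_r$.

*The first moment.* Fix $\sigma\in\mathcal A_r$. Consider level-$r$ classes $U,V$ joined by $m_{UV}$ edges of $G'$. Let $p_{UV}$ be the label distribution of the half-edges from $U$ to $V$.

For $U\ne V$, the label pairs in a uniform matching are independent samples from $p_{UV}\otimes p_{VU}$, conditioned on their empirical marginals. The conditioning event has probability $n^{-O(1)}$. By the method of types, the pairs have empirical distribution $\nu$ with probability at most $n^{O(1)}e^{-m_{UV}I(\nu)}$. For $U=V$ the same bound holds with $\nu$ symmetrized, by convexity of relative entropy. So these edges contribute at most

$$n^{O(1)}\exp\big(m_{UV}\,\varphi(p_{UV},p_{VU})\big)$$

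to the expected weight of $\sigma$.

The number of half-edges from $i$ to $V$ is constant on each level-$(r+1)$ class. Hence $p_{UV}$ is the average of $\psi^i_{r+1}$ over $i\in U$, weighted by these numbers. Since $\varphi$ is Lipschitz, replacing every $p_{UV}$ by the value of $\psi_r$ on $U$ changes the total exponent by

$$O\Big(\Delta\sum_i|\psi_{r+1}^i-\psi^i_r|\Big)=O(\Delta n/\sqrt R).$$

The edges of $E_0$ contribute $O(\delta n)$. The volumes $\theta_a$ of $\sigma$ and of $\psi_r$ differ only through nodes of degree greater than $\Delta$, which costs another $O(\delta n)$. Finally, $\psi_r$ takes $n^{O(1)}$ values, and each comes from at most $\exp\sum_iS(\psi^i_r)$ partitions.

Let $\Phi^{(r)}$ be the maximum of $\Phi$ over marginals constant on level-$r$ classes. It is determined by $\mathcal F_r$. We have shown that, when $|E_0|\le\delta n$,

$$\mathbb E\Big[\sum_{\sigma\in\mathcal A_r}e^{\beta mQ(\sigma)}\ \Big|\ \mathcal F_r\Big]\le\exp\Big(\Phi^{(r)}+O\big(\delta+\Delta/\sqrt R\big)n+O(\log n)\Big).$$

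Given $\eta>0$, choose $\delta$ small and then $R$ large. Markov's inequality for each $r<R$ gives, w.h.p.,

$$\log Z\le\Phi^{(R)}+\eta n\le\max\Phi+\eta n .$$

This is the first claim of Theorem 4.

If $\beta\le\beta^*$, Corollary 2 also gives $\Phi^{(R)}\le\max\Phi\le\log Z+o(n)$. The class sizes, and the numbers of edges between classes, converge in probability after division by $n$. So $\Phi^{(R)}/n$ converges in probability to a constant. Since $\eta$ is arbitrary, the second claim follows. ∎

## Appendix B: Free energy and overlap

Let $q=2$ and $\lambda^2c\le1$ in the degree-corrected model. The types are the pairs $\tau=(g,w)$. Let $Z(y)$ be the total weight of the partitions whose mean spin on each type $\tau$ is $y_\tau$. We first show that w.h.p., for all $y$,

$$\frac{\log Z(y)-\Phi_0}n\le\frac{\lambda\mu-1}2\operatorname{ov}^2-\frac1{12}\operatorname{ov}^4+o(1). \tag{B1}$$

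Use spins $\sigma_i=\pm1$, and put $J=\beta/2$ and $M=\sum_id_i\sigma_i$. Then

$$\beta mQ=J\sum_{ij\in E}\sigma_i\sigma_j-\frac{JM^2}{4m},\qquad\Phi_0=n\log2+m\log\cosh J .$$

For every real $b$ we have $-JM^2/4m\le mb^2/J-bM$. Since $J\ge\lambda$,

$$e^{\beta mQ-\Phi_0}\le2^{-n}\prod_{ij\in E}(1+\lambda\sigma_i\sigma_j)\,e^{b^2/\lambda-b(\sigma_i+\sigma_j)}. \tag{B2}$$

Let $(\sigma,\sigma')$ be the spins of a pair of nodes chosen in proportion to its edge probability. Up to $o(1)$,

$$\mathbb E\sigma=\bar x,\qquad\mathbb E\sigma\sigma'=\bar x^2+\gamma,\qquad\text{where }\ d\gamma\le\mu\operatorname{ov}^2 .$$

The edges are independent. So the expectation of the product in (B2) is at most $\exp\big(\frac{dn}2(\Lambda-1)+o(n)\big)$, uniformly for $|b|\le1$, where

$$\Lambda=e^{b^2/\lambda}\,\mathbb E\big[(1+\lambda\sigma\sigma')e^{-b(\sigma+\sigma')}\big].$$

Put $\Lambda_0=1+\lambda(\bar x^2+\gamma)\le1+\lambda$ and $u=(1+\lambda)\bar x/\Lambda_0$. The number $u$ is the mean of $(\sigma+\sigma')/2$ under the weight $1+\lambda\sigma\sigma'$, so $|u|\le1$. Convexity of the exponential gives

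$$\Lambda\le\Lambda_0\,e^{b^2/\lambda}(\cosh2b-u\sinh2b).$$

Choose $b=ku$ with $k=\lambda/(1+2\lambda)$, and let $z=b^2/\lambda=k(1-2k)u^2$. Every nonconstant term in the power series of $\cosh2ku-u\sinh2ku$ is nonpositive. Keeping only the first shows that this function is at most $1-2k(1-k)u^2=1-z-ku^2$. Since $e^z(1-z)\le1$,

$$\Lambda\le\Lambda_0(1-ku^2)\le\Lambda_0-k(1+\lambda)\bar x^2\le1+\lambda\gamma+\lambda^2\bar x^2 .$$

Using $\lambda^2c\le1$, we get

$$\frac d2(\Lambda-1)\le\frac{\lambda\mu}2\operatorname{ov}^2+\frac d{2c}\bar x^2 .$$

The fraction of partitions with a given $y$ is at most

$$\exp\Big(-n\sum_\tau\pi_\tau\big(\tfrac12y_\tau^2+\tfrac1{12}y_\tau^4\big)+o(n)\Big).$$

Cauchy–Schwarz within each group gives

$$\sum_\tau\pi_\tau y_\tau^2\ge\frac dc\sum_g\pi_gx_g^2=\operatorname{ov}^2+\frac dc\bar x^2,$$

and hence also $\sum_\tau\pi_\tau y_\tau^4\ge\operatorname{ov}^4$. Together these bounds show that $\frac1n\log\mathbb E[Z(y)e^{-\Phi_0}]$ is at most the right side of (B1). There are polynomially many $y$, so Markov's inequality proves (B1).

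To deduce (8), fix marginals $\psi^\circ$ with type means $y^\circ$, and a constant $L$. Subtract

$$Ln\sum_\tau(y_\tau-y_\tau^\circ)^2$$

from both $\beta mQ(\sigma)$ and $\Phi(\psi)$, with $y$ computed from $\sigma$ and $\psi$ respectively. The two modified functions still agree at point masses. So the proof of Theorem 1 applies, with an additional term $O\big(\frac Ln(\sum_x\|v_x\|)^2\big)$ in $\mathcal P$. For the radii used in the proof of Corollary 2, this adds $O(LB^2/n)$ to each $\epsilon_i$.

The subtracted term vanishes at $\psi^\circ$. Hence, uniformly in $\psi^\circ$,

$$\Phi(\psi^\circ)\le\max_y\big[\log Z(y)-Ln|y-y^\circ|^2\big]+o(n).$$

Insert (B1), whose right side is a Lipschitz function of $y$ up to $o(1)$, and let $L\to\infty$. This proves (8). ∎

## Appendix C: Failure of the Bethe bound beyond $\beta^*$

We prove Theorem 6(a) by comparison with a planted model. The same strategy was used for the antiferromagnet on random regular graphs in [25]. Here $\lambda^2c>1$.

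Let $W(G)$ be the value of $\log Z-\Phi_0$ at inverse temperature $\beta^*$. Adding or deleting an edge changes $W$ by $O(1)$. If the edges are independent with probabilities $O(1/n)$, its edge-exposure martingale has bounded increments and total conditional variance $O(n)$. By Freedman's inequality, deviations of order $n$ from the mean then have exponentially small probability.

On the Erdős–Rényi graph, Theorem 5(a) gives $W=o(n)$ w.h.p. Now consider two equal groups with edge probabilities $c(1\pm\lambda)/n$. In that model $\mu=c\lambda>\sqrt c$. So Theorem 5(b) and concentration give $\mathbb EW\ge3\eta n$ there, for some $\eta>0$.

First take a partition with $|\sum_i\sigma_i|\le\delta n$. By (B2) with $b=0$,

$$e^{\beta mQ(\sigma)-\Phi_0}\le2^{-n}\prod_{ij\in E}(1+\lambda\sigma_i\sigma_j).$$

The product has expectation at most $e^{c\delta^2n}$. Tilting the Erdős–Rényi law by it gives independent edges with probabilities $c(1+\lambda\sigma_i\sigma_j)/n+O(n^{-2})$. This law can be coupled to the two-group model so that $O(\delta n)$ edges differ in expectation.

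For small $\delta$, the tilted law therefore has $\mathbb EW\ge2\eta n$. It gives the event $\{W\le\eta n\}$ probability at most $e^{-\eta'n}$, with $\eta'>0$ independent of $\delta$. Under the Erdős–Rényi law it follows that

$$\mathbb E\Big[\mathbf 1_{\{W\le\eta n\}}\sum_{|\sum_i\sigma_i|\le\delta n}e^{\beta mQ(\sigma)-\Phi_0}\Big]\le e^{(c\delta^2-\eta')n}.$$

Fix $\delta$ so that the exponent is negative.

There are at most $2^{n+1}e^{-\delta^2n/2}$ other partitions. Condition on the degrees, which w.h.p. satisfy $m=\Theta(n)$ and $\sum_id_i^2=O(n)$. The graph is then a configuration model conditioned to be simple, an event of probability bounded below. By (15), the sum of $e^{\beta mQ-\Phi_0}$ over these partitions has conditional expectation $O(n)e^{-\delta^2n/2}$.

Since $W\le\eta n$ w.h.p., Markov's inequality applied to both sums gives $\log Z\le\Phi_0-\kappa n$ w.h.p. ∎
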